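# The Smoothed Gap between Upward and Global Max-Min Fairness over Listed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upward max-min fairness is the relaxation of max-min fairness that iterated waterfilling and simple distributed dynamics reach when a commodity may use several paths. An instance can have many upward max-min fair flows. The worst of them can be smaller than the globally max-min fair flow by a factor linear in the size of the network.

We show that a suitable random perturbation of the capacities removes most of this gap. Fix any network and any list of allowed paths, and let $N$ be the number of edges plus the number of listed paths. Multiply each capacity by an independent factor $U^\sigma$, where $U$ is uniform in $(0,1)$ and $0<\sigma\le1$. With probability at least $1-1/N$, in *every* upward max-min fair flow and for *every* $r$, the sum of the $r$ smallest flow values is within a factor $O(\sigma^{-2}\log N)$ of the best possible over the same paths. The commodities and the flow may be chosen by an adversary who has seen the capacities. The reason is that no feasible flow saturates more capacity than $O(\sigma^{-2}\log N)$ times its own value. An operator who randomly lowers each capacity by at most a fraction $\epsilon\le1/2$ obtains the factor $O(\epsilon^{-2}\log^3N)$ against the unperturbed network.

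Both factors are tight up to constants as long as they are at most $N^{1/8}$, and the second is optimal among all i.i.d. perturbations of that size. The shape of the noise matters: factors that are uniform in $[1-\epsilon,1]$ leave a polynomial gap.

**Key Words and Phrases:** Max-min fairness, waterfill, blocking flow, multicommodity flow, smoothed analysis

## 1. INTRODUCTION

A wide area network typically gives each commodity a list of paths and divides the capacity among the commodities. The usual target is a *Global Max-Min Fair (GMMF)* flow, one whose sorted vector of flow values is lexicographically largest. Such a flow is expensive to compute, so many systems use a form of waterfilling instead. They raise all commodities together, and move a commodity to its other paths when one path fills up.

Danna et al. [2017] identified what can be reached in this way. In an *Upward Max-Min Fair (UMMF)* flow, each path of each commodity contains an edge that is saturated by commodities of no larger value. They proved that their Iterative Exhaustive Waterfill algorithm (IEWF) converges to a UMMF flow, and so does a large family of distributed dynamics. In their experiments these flows were close to GMMF.

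In the worst case they are not. For one commodity, a UMMF flow is just a blocking flow. A single long path can saturate $n$ edges of unit capacity, and thereby block $n$ disjoint short paths. The only general guarantee we know for a UMMF flow is the matching factor $L$, the length of the longest path. This leaves two questions.

1. Is the linear gap stable, or does it depend on coincidences among the capacities?
2. Can an operator exclude the bad UMMF flows without changing the algorithm?

The example above is fragile. If its capacities vary by a relative amount $\sigma$, the long path saturates only its weakest edge, and leaves about $\sigma$ on each of the others. This does not answer the questions, however. With several long paths, a flow can adjust its splits to follow the perturbation and saturate all the edges again. The dynamics may end at any UMMF flow, depending on their history, so a guarantee has to cover flows that were tailored to the capacities. In this article we determine how far such tailoring can go.

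### 1.1. Our Contribution

Throughout, the network, the list of allowed paths and the nominal capacities are arbitrary, but are fixed before the perturbation. We write $N$ for the number of edges plus the number of listed paths.

*1.1.1. A Bound on All Feasible Flows.* Multiply each capacity by an independent copy of $U^\sigma$. For small $\sigma$ this is a relative perturbation of order $\sigma$, and for $\sigma=1$ it makes the capacities uniformly distributed. We prove that with probability at least $1-1/N$, every feasible flow $f$ on the listed paths satisfies

$$\text{total capacity of the edges saturated by } f\ \le\ O(\sigma^{-2}\log N)\cdot\text{value of } f$$

(Theorem 3.5). Nothing is assumed about how $f$ was found. Neither the path lengths nor the range of the capacities enter the bound.

*1.1.2. From Upward to Global Fairness.* Let $S_r(F)$ be the sum of the $r$ smallest flow values in a multicommodity flow $F$. On the same event, for every choice of commodities, every UMMF flow $F$ and every feasible flow $H$ of these commodities,

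$$S_r(H)\le O(\sigma^{-2}\log N)\cdot S_r(F)\qquad\text{for all } r$$

(Corollary 4.2). The case $r=1$ compares the smallest value in $F$ with the smallest value in a GMMF flow. The other cases cover the throughput and all symmetric concave nondecreasing objectives.

The perturbation can also be applied on purpose. Suppose the operator lowers each capacity by a suitable random fraction of at most $\epsilon\le 1/2$. With probability at least $1-1/N$, all UMMF flows are then within $O(\epsilon^{-2}\log^3N)$ of every flow that is feasible in the *original* network. This applies to the limit of IEWF from any initial splits, and one perturbation serves all future sets of commodities.

*1.1.3. Other Greedy Processes.* The bound of Section 1.1.1 also gives a guarantee for a single pass of waterfilling (Theorem 4.4). It further applies to selfish bottleneck routing, to greedy admission of small requests, and to the primal-dual algorithm for set cover (Theorem 4.5).

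*1.1.4. Matching Lower Bounds.* With the factors $U^\sigma$, the worst-case gap between UMMF and GMMF flows is $\Theta(\min\{L,\sigma^{-2}\log N\})$. No i.i.d. factors in $[1-\epsilon,1]$ achieve a gap of smaller order than $\epsilon^{-2}\log^3N$. Both statements hold as long as the quantity in question is at most $N^{1/8}$. For uniform factors in $[1-\epsilon,1]$ the gap remains polynomial, and with exponentially many paths it remains linear in the number of edges (Corollary 5.3).

*1.1.5. Limitations.* Our guarantees concern groups of commodities, and an individual commodity may receive much less than its GMMF value. We give no convergence rate for IEWF. Our bounds improve on the factor $L$ only when paths are long, and the constants are large. They therefore do not account quantitatively for the gaps of a few percent seen in experiments.

### 1.2. Related Work

The closest work is that of Danna et al. [2017], from which we take the definitions, the algorithms and the factor $L$. A one-pass form of waterfilling was deployed in B4 [Jain et al. 2013]. Namyar et al. [2024] give another iterated waterfilling algorithm. They show that its limits satisfy a similar bottleneck condition, and note that it has no worst-case fairness guarantee. Bothra et al. [2026] give an account of current solvers.

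Comparing allocations by their sorted values, and by the prefix sums of these values, goes back to Kleinberg et al. [2001] and to Goel and Meyerson [2006]. They construct particular allocations with good guarantees, whereas we bound all UMMF flows at once. Bertsimas et al. [2011] study the worst-case throughput cost of fairness. Glazner and Leshem [2026] study it for the max-min allocation of indivisible goods with random utilities. Banner and Orda [2007] show that the price of anarchy of bottleneck routing is unbounded in the worst case.

Smoothed analysis is due to Spielman and Teng [2004]. Exponential noise is a known device for preventing near ties [Miller et al. 2013]. Dorkofikis et al. [2026] recently used correlated perturbations of edge lengths to give shortest path trees low stretch. We know of no earlier smoothed bound that holds for all blocking flows.

Our proofs borrow several ideas. Approximating an unknown vector by a few multiplicative corrections is the method of Littlestone [1988] and of Hardt and Rothblum [2010]. The expression $\sigma^{-2}\log N$ arises for a similar reason in the margin bounds of Schapire et al. [1998]. Our lower bound uses the fact that the convex hull of random sign vectors is large; see Giannopoulos and Hartzoulaki [2002]. We prove the versions that we need.

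## 2. RESISTANT CAPACITIES

Let $E$ be a set of $m$ edges, and let $P$ be a nonempty finite list of paths. We use a path only as a nonempty subset of $E$, so the graph may be directed or undirected. Let $N=m+|P|$, and let $L$ be the largest number of edges in a path. Each edge has a capacity $c(e)>0$, and we write $c(T)=\sum_{e\in T}c(e)$.

A *flow* is a function $f:P\to\mathbb R_{\ge0}$. Its value is $v(f)=\sum_pf(p)$, and its load on $e$ is $\ell_f(e)=\sum_{p\ni e}f(p)$. It is *feasible* if $\ell_f(e)\le c(e)$ for all $e$, and it *saturates* $e$ if equality holds.

A *set of commodities* is a sequence $P_1,\dots,P_k$ of nonempty subsets of $P$, which may overlap. A multicommodity flow $F=(f_1,\dots,f_k)$ has $f_i$ supported on $P_i$, and is feasible if $\sum_if_i$ is feasible. We use the form of upward fairness given in Claim 2.2 of Danna et al. [2017].

*Definition 2.1 (UMMF).* A feasible multicommodity flow $F$ is *upward max-min fair* if, for every $i$, every path of $P_i$ contains an edge saturated by the flow $\sum_{j:\,v(f_j)\le v(f_i)}f_j$.

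For $0\le\eta<1$, let $T_\eta(f)=\{e:\ell_f(e)\ge(1-\eta)c(e)\}$.

*Definition 2.2 (Resistance).* The capacities are *$(\beta,\eta)$-resistant* if every feasible flow $f$ satisfies $c(T_\eta(f))\le\beta\,v(f)$.

This property does not depend on the commodities. It implies $(\beta,0)$-resistance. All capacities are $(L,0)$-resistant, because the loads of $f$ sum to at most $L\,v(f)$. We use resistance through the following claim.

**CLAIM 2.3.** *Let the capacities be $(\beta,\eta)$-resistant, and let $f$ be a feasible flow. Let $I$ be a set of commodities all of whose paths meet $T_\eta(f)$. Then every feasible multicommodity flow $H=(h_1,\dots,h_k)$ satisfies $\sum_{i\in I}v(h_i)\le\beta\,v(f)$.*

PROOF. All the flow of these commodities passes through $T_\eta(f)$, so its value is at most $c(T_\eta(f))$. $\square$

We now define the perturbations. Each edge has a nominal capacity $\hat c(e)>0$. The variables $U_e$ are independent and uniform in $(0,1)$.

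*Definition 2.4 (Perturbations).* For $0<\sigma\le1$, *$\sigma$-power noise* sets $c(e)=\hat c(e)\,U_e^\sigma$. For $0<\epsilon\le1/2$, *$\epsilon$-shading* sets $c(e)=\hat c(e)\max\{1-\epsilon,\;U_e^{\epsilon/(3\ln N)}\}$.

## 3. PERTURBED CAPACITIES ARE RESISTANT

### 3.1. Overview

Consider first a flow that is fixed before the perturbation. Under our noise, a capacity is not much more likely to fall just above a given load than below it. A fixed flow that nearly saturates many edges therefore almost surely overloads some edge. The difficulty is that the flow is chosen afterwards, from a continuum of candidates.

We reveal the capacities one at a time, and maintain an estimate $q$ of the unknown flow. If a capacity falls below the estimated load, the estimate is wrong for every feasible flow, and we lower it. If a capacity falls far above the estimated load, the estimate is wrong only for the flows that nearly saturate this edge. We then branch, and raise the estimate in one of the two branches. Every feasible flow follows some branch.

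Two arguments combine. A betting argument shows that, in all branches at once, the estimate comes close to a capacity not much more often than it is changed. A relative entropy argument shows that, in the branch of a feasible flow $f$, the changes have total size $O(\sigma^{-2}\log N)\,v(f)$. Revealing large edges first lets us handle all capacity scales in one pass.

### 3.2. Definitions

In Sections 3.2 to 3.4 we fix $0<\sigma\le1/4$ and put $\kappa=\exp(\sigma)<1.29$.

*Definition 3.1 (Regular capacities).* Random capacities are *$\sigma$-regular* if they are independent, $0<c(e)\le\hat c(e)$, and the functions $\Phi_e(x)=\Pr[c(e)\le x]$ satisfy

$$\Phi_e(\kappa x)\le3\Phi_e(x)+1/m\qquad\text{for all }x>0.$$

An edge that lies on no path carries no load. Deleting it preserves regularity, so we assume that there is no such edge. Number the edges $e_1,\dots,e_m$ in order of nonincreasing nominal capacity, and write $c_t=c(e_t)$ and $\hat c_t=\hat c(e_t)$.

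For each starting index $a$ we define a branching process. Its initial estimate is the flow $q$ with $q(p)=\hat c_a/|P|$ for all $p$. It performs steps $t=a,\dots,m$. At step $t$, each branch computes from its current estimate

$$y=\ell_q(e_t)>0,\qquad\theta_t=\min\{1,\,y/\hat c_t\}.$$

It then reads $c_t$, and finds the integer $j_t$ with $y\kappa^{j_t-1}<c_t\le y\kappa^{j_t}$. There are three cases.

1. The step is *low* if $j_t\le-1$. We divide $q(p)$ by $\kappa$ for all $p\ni e_t$. The step has factor $1-\theta_t/2$.
2. The step is *close* if $0\le j_t\le2$. We leave $q$ unchanged. The step has factor $1+\theta_t/81$.
3. The step is *high* if $j_t\ge3$, and the branch splits in two. In one child $q$ is unchanged and the factor is $1$. In the other the step is *corrected*: we multiply $q(p)$ by $\kappa^{j_t-2}$ for all $p\ni e_t$, and the factor is $\theta_t9^{-j_t}$.

The *weight* of a branch is the product of its factors so far. Let $W_{a,t}$ be the total weight of all branches after step $t$. The process depends only on the capacities.

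### 3.3. No Branch Is Heavy

**LEMMA 3.2.** *Let the capacities be $\sigma$-regular, and let $0<\delta<1$. With probability at least $1-\delta$, we have $W_{a,t}\le3m^2/\delta$ for all $a\le t$.*

PROOF. Condition on $c_a,\dots,c_{t-1}$ and fix a branch. Its values $y$ and $\theta=\theta_t$ are now fixed, and $c_t$ is independent of the conditioning. Let

$$\phi=\Pr[j_t\le-1]=\Phi_{e_t}(y/\kappa),\qquad\psi=\phi+\frac1{2m}.$$

By regularity, multiplying $x$ by $\kappa$ multiplies $\Phi_{e_t}(x)+\frac1{2m}$ by at most $3$. Hence $\Pr[j_t\le j]\le3^{j+1}\psi$ for every $j\ge-1$. The expected sum of the factors of the children of the branch is therefore at most

$$1-\frac\theta2\,\phi+\frac\theta{81}\cdot27\psi+\theta\sum_{j\ge3}9^{-j}3^{j+1}\psi
=1-\frac\theta2\,\phi+\frac\theta3\,\psi+\frac\theta6\,\psi
=1+\frac\theta{4m}.$$

It follows that $\mathbb E\,W_{a,t}\le(1+1/m)^m<3$. Markov's inequality and a union bound over at most $m^2$ pairs $(a,t)$ complete the proof. $\square$

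### 3.4. From Branches to Flows

For a flow $f$, let

$$T^*(f)=\{e:\ \ell_f(e)\ge c(e)/\kappa\ \text{ and }\ c(e)\ge\hat c(e)/2\}.$$

**LEMMA 3.3.** *There is an absolute constant $C_0$ with the following property. If the capacities are $\sigma$-regular and $0<\delta<1$, then with probability at least $1-\delta$ every feasible flow $f$ satisfies*

$$c(T^*(f))\le C_0\big(\sigma^{-2}\ln N+\ln(1/\delta)\big)\,v(f).$$

PROOF. Assume the event of Lemma 3.2, and let $\Lambda=\ln(3m^2/\delta)$. The rest of the proof is deterministic.

Let $f$ be feasible, and put $V=v(f)$ and $T=T^*(f)$. We may assume that $T$ is nonempty. For every $e_t\in T$ we have

$$\ell_f(e_t)\ge\frac{\hat c_t}{2\kappa}\ge\frac{\hat c_t}3.\tag{1}$$

Let $e_a$ be the first edge of $T$. By (1), $\hat c_a\le3V$. If $V>m\hat c_a$, then $c(T)<V$ and we are done. So assume that $V\le m\hat c_a$.

In the process that starts at $a$, follow the branch in which a high step $t$ is corrected exactly when $e_t\in T$. This choice depends on all the capacities, which is harmless because Lemma 3.2 bounds all branches together.

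*Step 1: counting the edges of $T$.* Let $\Theta_t$ be the sum of $\theta_u$ over the low steps $u\le t$. Let $J_t$ be the sum of $j_u$ over the corrected steps $u\le t$.

If $e_u\in T$, then at step $u$ we have $y\ge c_u\kappa^{-j_u}\ge\hat c_u\kappa^{-j_u}/2$. Thus $\theta_u\ge\min\{1,\kappa^{-j_u}/2\}$. This gives the following bounds.

- A low step on an edge of $T$ has $\theta_u\ge1/2$.
- A close step on an edge of $T$ has $\theta_u\ge0.3$. The logarithm of its factor is at least $\theta_u/82\ge1/274$.
- A corrected step has factor at least $\frac12(9\kappa)^{-j_u}\ge\exp(-3j_u)$, because $j_u\ge3$.

Every low step has factor at least $\exp(-\theta_u)$, and every step that is neither low nor corrected has factor at least $1$. Let $n_t$ be the number of close steps $u\le t$ with $e_u\in T$. The weight of the branch after step $t$ is at most $\exp(\Lambda)$, so

$$n_t/274-\Theta_t-3J_t\le\Lambda.$$

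Each edge of $T$ belongs to a low, a close or a corrected step. Hence

$$|T\cap\{e_a,\dots,e_t\}|\le2\Theta_t+n_t+J_t/3\le900\,(\Lambda+\Theta_t+J_t).$$

Multiply this inequality by $\hat c_t-\hat c_{t+1}\ge0$, where $\hat c_{m+1}=0$, and sum over $t=a,\dots,m$. Since $c_t\le\hat c_t$, we obtain

$$c(T)\le900\Big(\Lambda\hat c_a+\sum_{t\text{ low}}\theta_t\hat c_t+\sum_{t\text{ corrected}}j_t\hat c_t\Big).\tag{2}$$

*Step 2: bounding the changes.* With the convention $0\ln0=0$, define

$$D(q)=\sum_{p\in P}\Big(f(p)\ln\frac{f(p)}{q(p)}-f(p)+q(p)\Big).$$

Every term is nonnegative. Since $f(p)\le V\le m\hat c_a$ and $\hat c_a\le3V$, the initial value of $D$ is at most

$$V\ln(m|P|)-V+\hat c_a\le2(\ln N+1)\,V.\tag{3}$$

Consider step $t$, and let $x=\ell_f(e_t)$ and $y=\ell_q(e_t)$. Multiplying $q(p)$ by $\exp(\lambda)$ for all $p\ni e_t$ decreases $D$ by exactly

$$\lambda x-(\exp(\lambda)-1)\,y.$$

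In a low step $\lambda=-\sigma$, and the feasibility of $f$ gives $x\le c_t\le y/\kappa$. The decrease is at least

$$\frac y\kappa\,(\kappa-1-\sigma)\ge\frac{\sigma^2y}3\ge\frac{\sigma^2}3\,\theta_t\hat c_t.$$

In a corrected step $\lambda=(j_t-2)\sigma\ge\sigma$. Since $e_t\in T$, we have $x\ge c_t/\kappa>y\exp(\lambda)$. The decrease is therefore at least $x\,\rho(\lambda)$, where $\rho(\lambda)=\lambda-1+\exp(-\lambda)$. The function $\rho$ is convex, $\rho(0)=0$, and $\rho(\sigma)\ge\sigma^2/3$. Hence

$$\rho(\lambda)\ge(j_t-2)\,\sigma^2/3\ge j_t\,\sigma^2/9.$$

By (1), the decrease is at least $\sigma^2j_t\hat c_t/27$.

No other step changes $D$, and $D$ stays nonnegative. By (3), the two sums in (2) total at most $54\sigma^{-2}(\ln N+1)V$. Therefore

$$c(T)\le900\big(3\Lambda+54\sigma^{-2}(\ln N+1)\big)V,$$

which proves the lemma. $\square$

### 3.5. The Two Perturbations

**THEOREM 3.4.** *Under $\epsilon$-shading, with probability at least $1-1/N$, the capacities are $(\beta,\eta)$-resistant with $\beta=O(\epsilon^{-2}\log^3N)$ and $\eta=\epsilon/(6\ln N)$.*

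PROOF. Let $\sigma=\epsilon/(3\ln N)$. Since $N\ge2$, we have $\sigma\le1/4$. The function $\Phi_e(x)$ equals $\min\{1,(x/\hat c(e))^{1/\sigma}\}$ for $x\ge(1-\epsilon)\hat c(e)$, and is $0$ for smaller $x$.

In the first range, $\Phi_e(\kappa x)\le3\Phi_e(x)$. In the second,

$$\Phi_e(\kappa x)\le3(1-\epsilon)^{1/\sigma}\le3N^{-3}\le1/m.$$

So the capacities are $\sigma$-regular. We have $c(e)\ge\hat c(e)/2$ for every edge, and $1-\sigma/2\ge1/\kappa$. Thus $T_{\sigma/2}(f)\subseteq T^*(f)$, and Lemma 3.3 applies with $\delta=1/N$. $\square$

Under power noise some capacities fall far below their nominal values, and Lemma 3.3 does not count these edges. We handle this by revealing part of the noise in advance.

**THEOREM 3.5.** *Let $0<\sigma\le1$ and $0<\delta<1$. Under $\sigma$-power noise, with probability at least $1-\delta$, the capacities are $(\beta,\sigma/8)$-resistant with $\beta=O(\sigma^{-2}\log N+\log(1/\delta))$.*

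PROOF. Write $c(e)=\hat c(e)\exp(-X_e)$, where $X_e$ is exponential with mean $\sigma$. Let $Y_e$ be further independent exponential variables with mean $\sigma/3$, and put

$$X'_e=\min\{X_e,Y_e\},\qquad X''_e=X_e-X'_e.$$

By memorylessness, $X'_e$ is exponential with mean $\sigma/4$ and is independent of $X''_e$.

Condition on all the $X''_e$. The capacities are then given by $(\sigma/4)$-power noise with nominal values $\hat c(e)\exp(-X''_e)$, so they are $(\sigma/4)$-regular. Apply Lemma 3.3 with parameters $\sigma/4$ and $\delta/2$, and let $\beta'$ be the resulting factor. Note that $1-\sigma/8\ge\exp(-\sigma/4)$, and that $Y_e\le\ln2$ implies $\exp(-X'_e)\ge1/2$. Hence, with probability at least $1-\delta/2$,

$$c\big(\{e\in T_{\sigma/8}(f):Y_e\le\ln2\}\big)\le\beta'v(f)\quad\text{for every feasible }f.\tag{4}$$

Now condition instead on capacities $c$ that are not $(2\beta',\sigma/8)$-resistant. Choose, as a function of $c$ alone, a set $T=T_{\sigma/8}(f)$ with $f$ feasible and $c(T)>2\beta'v(f)$. The $Y_e$ are independent of $c$, and $\Pr[Y_e>\ln2]=2^{-3/\sigma}\le1/8$. By Markov's inequality, with probability at least $3/4$ the edges with $Y_e>\ln2$ account for at most half of $c(T)$. In that case (4) fails.

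So the capacities fail to be $(2\beta',\sigma/8)$-resistant with probability at most $\frac43\cdot\frac\delta2<\delta$. $\square$

## 4. FROM RESISTANCE TO FAIRNESS

### 4.1. Upward Max-Min Fair Flows

**THEOREM 4.1.** *Let the capacities be $(\beta,0)$-resistant. Fix any set of commodities, any UMMF flow $F$ and any feasible multicommodity flow $H$. For $\tau\ge0$, let $I_\tau=\{i:v(f_i)\le\tau\}$. Then:*

1. *$\sum_{i\in I_\tau}v(h_i)\le\beta\sum_{i\in I_\tau}v(f_i)$ for every $\tau$.*
2. *$S_r(H)\le\beta\,S_r(F)$ for every $1\le r\le k$.*

PROOF. The flow $f=\sum_{i\in I_\tau}f_i$ is feasible. By Definition 2.1, it saturates an edge on every path of every commodity in $I_\tau$. Claim 2.3 gives part 1.

Part 1 implies part 2 for each $r$ of the form $|I_\tau|$, and the inequality is trivial for $r=0$. Between two consecutive such values, $S_r(F)$ is an affine function of $r$, whereas $S_r(H)$ is convex. So the inequality holds for all $r$. $\square$

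Combining this with Theorems 3.4 and 3.5 gives our main result.

**COROLLARY 4.2.** *Fix any list of paths and any nominal capacities. Each of the following holds with probability at least $1-1/N$, simultaneously for all sets of commodities, all UMMF flows $F$ for the perturbed capacities, and all $r$.*

1. *Under $\sigma$-power noise, every $H$ that is feasible for the perturbed capacities satisfies*
$$S_r(H)\le\min\{L,\;O(\sigma^{-2}\log N)\}\cdot S_r(F).$$
2. *Under $\epsilon$-shading, $F$ is feasible for the nominal capacities, and every $H$ that is feasible for the nominal capacities satisfies*
$$S_r(H)\le O(\epsilon^{-2}\log^3N)\cdot S_r(F).$$

PROOF. Part 1 is immediate. For part 2, apply Theorem 4.1 to $(1-\epsilon)H$, which is feasible after shading. $\square$

The limits of IEWF and of the dynamics of Danna et al. [2017] are UMMF, by their Theorems 3.3, 4.3 and 4.7. The corollary therefore applies to all of them.

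Theorem 4.1 has two further readings. First, among the commodities of value at most $\tau$ in $F$, at most a fraction $1/\lambda$ receive more than $\lambda\beta\tau$ in $H$, for any $\lambda\ge1$. Second, every symmetric, concave and nondecreasing function of the flow values is at least as large at $F$ as at $H/\beta$. This is the standard consequence of dominating all prefix sums [Marshall et al. 2011; Goel and Meyerson 2006].

*Remark.* An upper bound on the demand of a commodity acts as an extra edge that is private to it. The demand bounds that a flow $f$ meets with equality sum to at most $v(f)$. So Theorem 4.1 holds with arbitrary unperturbed demand bounds, with $\beta+1$ in place of $\beta$.

In undirected networks we can compete with flows that use any paths.

**COROLLARY 4.3.** *Every connected simple undirected graph on $n\ge2$ vertices, with any nominal capacities, has a list of at most $n^4$ paths with the following property. After $\frac12$-shading, with probability at least $1-1/n$, the following holds for every set of source-destination pairs, each of which is given all the listed paths between its endpoints. Every UMMF flow $F$, and every flow $H$ along arbitrary paths within the nominal capacities, satisfy $S_r(H)\le O(\log^4n)\,S_r(F)$ for all $r$.*

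PROOF. Räcke [2008] proved that one can fix a unit flow for each pair of vertices so that the following holds. If some demands can be routed within the capacities, then routing them along the fixed flows loads each edge by $O(\log n)$ times its capacity.

Cancel cycles, decompose each unit flow into at most $m$ simple paths, and list these paths. The flow values of $H$, divided by $O(\log n)$, are then achievable on the list within the nominal capacities. Apply Corollary 4.2. $\square$

### 4.2. A Single Pass of Waterfilling

A *waterfilling pass* starts from the zero flow. A path is *open* if it contains no saturated edge. Each commodity that has an open path increases its value at unit rate, and divides the increase among its open paths in any way. The pass ends when no path of any commodity is open. Every iteration of IEWF is such a pass. Its output need not be UMMF, but it has the following guarantee.

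**THEOREM 4.4.** *Let the capacities be $(\beta,0)$-resistant, and let $F$ be the output of a waterfilling pass. Let $u$ be concave and nondecreasing, with $u(0)=0$. Every feasible $H$ satisfies*

$$\sum_iu(v(h_i))\le(\beta+1)\sum_iu(v(f_i)).$$

PROOF. At time $\tau$ the current flow is feasible, and its value is $V_\tau=\sum_i\min\{v(f_i),\tau\}$. It saturates an edge on every path of every commodity with $v(f_i)\le\tau$. By Claim 2.3,

$$\sum_i\min\{v(h_i),\tau\}\le\beta V_\tau+\tau\,|\{i:v(f_i)>\tau\}|\le(\beta+1)V_\tau.$$

On the finitely many values that occur, $u$ agrees with a nonnegative combination of the functions $x\mapsto\min\{x,\tau\}$. $\square$

### 4.3. Other Greedy Processes

We record three more uses of resistance.

In *bottleneck routing*, commodity $i$ must route a demand $d_i>0$, possibly beyond the capacities. The utilization of an edge is its load divided by its capacity, and that of a path is the maximum over its edges. In an equilibrium, each commodity uses only paths of least utilization among its own.

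In *online admission*, each request has a size and a set of admissible listed paths, and accepted requests stay forever. A greedy algorithm accepts a request whenever it fits on an admissible path, and may choose any such path. Awerbuch et al. [1993] obtain a logarithmic ratio in the worst case by using exponential edge costs instead.

In *weighted set cover*, view the paths as elements and the edges as sets with costs $c(e)$. The primal-dual algorithm [Bar-Yehuda and Even 1981] finds a maximal feasible flow and outputs its saturated edges.

**THEOREM 4.5.** *Let the capacities be $(\beta,\eta)$-resistant.*

1. *In every equilibrium of bottleneck routing, the maximum utilization is at most $\beta$ times the optimum.*
2. *Suppose that the size of each request is at most $\eta\,c(e)$ for every edge $e$ on its admissible paths. Then every greedy algorithm accepts at least $1/(\beta+1)$ times the optimal total size, on every sequence of requests.*
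3. *Every run of the primal-dual algorithm outputs a cover of cost at most $\beta$ times the optimum.*

PROOF. For part 1, let $\lambda$ be the maximum utilization in an equilibrium $F$, and let $\lambda^*$ be the optimum. Let $I$ be the set of commodities that send flow through an edge of utilization $\lambda$. Every path of these commodities contains such an edge. The flow $\lambda^{-1}\sum_{i\in I}f_i$ is feasible and saturates all such edges. Claim 2.3, applied to the optimal routing divided by $\lambda^*$, gives $\sum_{i\in I}d_i/\lambda^*\le\beta\sum_{i\in I}d_i/\lambda$.

For part 2, let $f$ be the final flow. Loads never decrease, so every admissible path of a rejected request meets $T_\eta(f)$. By Claim 2.3, the optimum gains at most $\beta\,v(f)$ from rejected requests. It gains at most $v(f)$ from the others.

For part 3, the output costs at most $\beta\,v(f)$, and every cover costs at least $v(f)$. $\square$

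## 5. LOWER BOUNDS

In this section $c(e)=\hat c(e)\,\xi_e$, where the $\xi_e$ are independent copies of a random variable $\xi\in(0,1]$. Our instances have a single commodity, so a flow is UMMF exactly when it saturates an edge on every path. The *gap* of an instance is the GMMF value divided by the smallest UMMF value.

### 5.1. Flows That Absorb the Noise

Let $M_g$ be the minimum of $g$ independent copies of $\xi$. It is the capacity of a chain of $g$ edges of nominal capacity $1$. We show that if $M_g$ is concentrated, then a flow of constant value can saturate many such chains.

**THEOREM 5.1.** *Suppose that $\mu=\mathbb E M_g\ge1/2$, and let $s^2=\operatorname{Var}(M_g)/\mu^2$. Let $R\ge32$ and $K\ge R^8$ be integers with $Rs^2\le\frac12\ln K$. Then there is an acyclic instance whose gap is at least $R/64$ with probability at least $1/2$. It has $R(g+2)$ edges and at most $K+R$ paths, each of length at most $R\max\{g,2\}$.*

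PROOF. Take vertices $u_0,\dots,u_R$, with source $u_0$ and destination $u_R$. Join $u_{j-1}$ to $u_j$ by a *chain* of $g$ edges of nominal capacity $1$, and also by a *bypass* of two edges. Let $b_j$ be the smallest capacity in chain $j$. The $b_j$ are independent copies of $M_g$.

For a nonempty set $A\subseteq\{1,\dots,R\}$, let $p_A$ be the path that uses the chains in $A$ and the bypasses elsewhere. Any flow on such paths that fits in the chains has value at most $R$. We make the nominal capacities of the bypasses so large that, with probability at least $7/8$, they all have capacity at least $R$. On this event they constrain nothing.

The list consists of the $R$ paths $p_{\{j\}}$, and of the paths $p_{A_t}$ for the nonempty sets among $A_1,\dots,A_K$. For now, let the $A_t$ be independent and uniformly random subsets.

*A flow that almost fits.* Let $x_j=b_j/\mu-1$, which lies in $[-1,1]$. Put

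$$w_t=\prod_{j\in A_t}(1+x_j)\prod_{j\notin A_t}(1-x_j)\ \ge\ 0.$$

Send $2\mu w_t/K$ along $p_{A_t}$ for each nonempty $A_t$. For fixed capacities, averaging over $A_t$ gives

$$\mathbb E\,w_t=1,\qquad\mathbb E\big[w_t\mathbf 1_{j\in A_t}\big]=\frac{1+x_j}2,\qquad\mathbb E\,w_t^2=\prod_j(1+x_j^2).$$

So the load $z_j$ of chain $j$ has conditional mean $b_j$ and conditional variance at most $\frac4K\prod_i(1+x_i^2)$. Averaging over the capacities as well,

$$\mathbb E(z_j-b_j)^2\le\frac{4(1+s^2)^R}K\le\frac4{\sqrt K}\le\frac4{R^4}.$$

Hence $\Delta=\sum_j|z_j-b_j|$ has expectation at most $2/R$. The value $V$ of the flow has expectation at most $2\mu\le2$.

*Making it fit exactly.* For each overloaded chain in turn, remove flow that passes through it until it is no longer overloaded. We remove at most $\sum_j(z_j-b_j)^+$ in total, and each unit removed frees at most $R$ units of chain capacity. The total spare capacity of the chains is now at most $R\Delta$. Fill the spare capacity of chain $j$ along $p_{\{j\}}$.

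Every chain now contains a saturated edge, so the flow is UMMF. Its value is at most $V+R\Delta$, which has expectation at most $4$. Fix sets $A_1,\dots,A_K$ for which this expectation, taken over the capacities only, is at most $4$. With probability at least $3/4$ we then have $V+R\Delta\le16$.

*The optimum.* The paths $p_{\{j\}}$ alone can carry $\sum_jb_j$. This sum has mean at least $R/2$ and variance at most $R/4$. By Chebyshev's inequality, it is smaller than $R/4$ with probability at most $4/R\le1/8$.

The three failure probabilities sum to at most $1/2$. $\square$

### 5.2. Every Bounded Noise Has a Concentrated Scale

The next lemma is an instance of the covering argument behind the Hardy–Littlewood maximal inequality.

**LEMMA 5.2.** *Let $\xi\in[1-\epsilon,1]$, and let $d\ge1$ be an integer. There is an $i\in\{0,\dots,d-1\}$ with $\operatorname{Var}(M_{2^i})\le360\,\epsilon^2/d^2$.*

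PROOF. Let $Q$ be the quantile function of $\xi$, and put $B(t)=Q(1-\exp(-2^t))$. The function $B$ is nondecreasing, with values in $[1-\epsilon,1]$. Let $X$ be exponential with mean $1$, and let $Z=\log_2X$. The minimum of $g$ uniform variables is distributed as $1-\exp(-X/g)$. So $M_{2^i}$ is distributed as $B(Z-i)$.

Let $\lambda=6\epsilon/d$. We claim that some $i\in\{0,\dots,d-1\}$ satisfies

$$B(-i+k)-B(-i-k)\le\lambda k\qquad\text{for all integers }k\ge1.$$

Otherwise, each of the $d$ points $-i$ is the center of an interval, of integer radius $k_i\ge1$, on which $B$ increases by more than $\lambda k_i$. Take a minimal subfamily of these intervals that covers the $d$ points. No point lies in three of its intervals, so their increases sum to at most $2\epsilon$. Their radii therefore sum to less than $2\epsilon/\lambda=d/3$. An interval of radius $k$ contains $2k+1\le3k$ integers, so the subfamily covers fewer than $d$ integers. This is a contradiction.

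For the index $i$ of the claim, $|B(Z-i)-B(-i)|\le\lambda(|Z|+1)$. Since $\mathbb EZ^2<4.2$, the variance of $M_{2^i}$ is at most $10\lambda^2$. $\square$

### 5.3. The Resulting Bounds

**COROLLARY 5.3.** *Let $0<\sigma\le1$ and $0<\epsilon\le1/2$, and let $N$ be sufficiently large. In each case below there is an instance that has the stated gap with probability at least $1/2$.*

1. *Under $\sigma$-power noise, with size $N$ and paths of length at most $L$, the gap is $\Omega(\min\{L,\ \sigma^{-2}\log N,\ N^{1/8}\})$.*
2. *For any $\xi\in[1-\epsilon,1]$, whose law may depend on $N$, and with size $N$, the gap is $\Omega(\min\{\epsilon^{-2}\log^3N,\ N^{1/8}\})$.*
3. *For $\xi$ uniform in $[1-\epsilon,1]$ and infinitely many $m$, with $m$ edges and at most $m^6$ paths, the gap is $\Omega(m^{2/3})$.*
4. *For any $\xi$ with $\mathbb E\xi\ge1/2$ and infinitely many $m$, with $m$ edges and at most $2^{m/3}$ paths, the gap is $\Omega(m)$.*

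PROOF. We apply Theorem 5.1. If the chosen $R$ is below $32$, the claim is trivial, because the gap is always at least $1$. In parts 1 and 2 we take $K=\lfloor N/2\rfloor$, and pad the instance to size exactly $N$ with unused edges.

For part 1, take $g=1$. Then $\mu=1/(1+\sigma)\ge1/2$ and $s^2=\sigma^2/(1+2\sigma)\le\sigma^2$. Take

$$R=\big\lfloor\min\{L/2,\ K^{1/8},\ (\ln K)/(2\sigma^2)\}\big\rfloor.$$

The size before padding is at most $4R+K\le N$.

For part 2, apply Lemma 5.2 with $d=\lfloor\frac12\log_2N\rfloor$. It gives $g\le\sqrt N$ with $s^2\le1440\,\epsilon^2/d^2$. Take

$$R=\big\lfloor\min\{K^{1/8},\ d^2\ln K/(2880\,\epsilon^2)\}\big\rfloor.$$

The size before padding is at most $R(g+3)+K\le N$.

For part 3, the minimum of $g$ uniform variables in $[1-\epsilon,1]$ has variance at most $\epsilon^2/g^2$. Thus $s^2\le1/g^2$. Take any $g\ge6$, and let $R=g^2$ and $K=R^8$. Then $m=g^2(g+2)$, and the gap is at least $g^2/64$.

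For part 4, take $g=1$, so that $s^2\le1$. Take any $R\ge32$, and let $K=\lceil\max\{R^8,\exp(2R)\}\rceil$. The instance has $m=3R$ edges and fewer than $2^R$ distinct paths. $\square$

Parts 1 and 2 match the two bounds of Corollary 4.2 whenever those bounds are at most $N^{1/8}$. Part 3 shows that an assumption on the lower tail of the noise, such as Definition 3.1, is needed. Part 4 shows that the dependence on the number of listed paths cannot be removed.
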